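\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\fl}{f{}l}
\newcommand*{\trans}{^{\top}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand*{\macheps}{\bm u}
\newcommand*{\epso}{\epsilon_{\textup{o}}}
\newcommand*{\epsB}{\epsilon_{\textup{B}}}
\newcommand*{\ones}{\mathbf 1}

\begin{document}

\title{Sharp residual bounds for Householder orthogonalization\\
with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Shao's Householder algorithms compute a QR factorization in the inner product
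of a positive definite matrix \(B\).
Experiments suggested that their relative residual in the \(2\)-norm grows
linearly with \(\kappa=\kappa_2(B)\).
We show that its worst-case order is \(\kappa^{3/2}\macheps\), where
\(\macheps\) is the unit roundoff.
This order is attained in binary floating-point arithmetic by a
well-conditioned \(5\times2\) input.
We then give a variant whose residual is of order \(\kappa\macheps\).
The exponent cannot be lowered further by any deterministic algorithm that
builds a \(B\)-unitary transformation from the first column, maps that column
to a prescribed direction, and keeps only accurate floating-point images of the
other columns.
The results concern real matrices with \(\kappa\macheps\) sufficiently small,
and are sharp up to factors depending on the dimensions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let \(B\in\mathbb R^{n\times n}\) be a symmetric positive definite matrix with
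condition number \(\kappa=\kappa_2(B)\).
To orthogonalize \(X\in\mathbb R^{n\times k}\), \(k\leq n\), in the
\emph{\(B\)-inner product} is to find \(Q\in\mathbb R^{n\times k}\) and an
upper triangular \(R\) with
\[
X=QR,\qquad Q\trans BQ=I_k.
\]
Computed factors \(\hat Q\) and \(\hat R\) are judged by the \emph{loss of
orthogonality} \(\norm{\hat Q\trans B\hat Q-I_k}_2\) and by the \emph{relative
residual}
\begin{equation}
\label{eq:residual}
\frac{\norm{X-\hat Q\hat R}_2}{\norm X_2}.
\end{equation}
We write \(\macheps\) for the unit roundoff.
In this introduction \(B\) is stored explicitly, \(\kappa\macheps\) is
sufficiently small, and factors depending only on \(n\) are suppressed.

The residual is well understood for \emph{column-wise} algorithms, which form
\(Q\) from linear combinations of the columns of \(X\).
For the Gram--Schmidt processes, Rozlo\v zn\'{\i}k, T\r uma, Smoktunowicz, and
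Kopal~\cite[Theorem~3.1]{RTSK2012} bound the numerator of~\eqref{eq:residual}
by \(O(\macheps)(\norm X_2+\norm{\hat Q}_2\norm{\hat R}_2)\).
This gives a relative residual \(O(\kappa^{1/2}\macheps)\) when \(\hat Q\) is
nearly \(B\)-orthonormal.
Lowery and Langou~\cite{LL2014} prove similar bounds for Cholesky-QR and a
preconditioned version of it.

Less is known for \emph{row-wise} algorithms, which reduce \(X\) by
transformations \(G\) that are \emph{\(B\)-unitary}, i.e.,
\(G\trans BG=B\).
Gulliksson~\cite{Gulliksson1995} analyzed such a method for diagonal weights.
For general \(B\), Shao~\cite{Shao2023} turned an algorithm of
Trefethen~\cite{Trefethen2010} into two practical methods, which reflect the
columns of \(X\) onto an initial \(B\)-orthonormal basis \(U\).
Their loss of orthogonality is \(O(\kappa\macheps)\) for every \(X\).
The residual is left open in~\cite{Shao2023}, where a linear dependence on
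\(\kappa\) is suggested by the experiments of Section~6.3.
He and Shao~\cite{HS2026} have since built a two-stage method on these
algorithms, but their residual bound is for \(B=I_n\).
We know of no earlier residual bound for Shao's algorithms with a general
\(B\).

In this paper we determine the worst-case residual of these algorithms, and how
much it can be reduced by redesigning them.
\begin{enumerate}
\item
The relative residual of Shao's algorithms is \(O(\kappa^{3/2}\macheps)\)
(Theorem~\ref{thm:upper}), and the exponent is sharp.
In the rounding model of~\cite{Shao2023} it is attained for \emph{every} \(B\)
and \emph{every} \(B\)-orthonormal \(U\) with \(k\geq2\)
(Theorem~\ref{thm:every}).
It is also attained with rounding to nearest by an explicit example
(Theorem~\ref{thm:example}).
Hence, for \(\macheps^{-2/3}\ll\kappa\ll\macheps^{-1}\), the algorithms can
return a nearly \(B\)-orthonormal \(\hat Q\) together with a residual larger
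than~\(\norm X_2\).
\item
A variant that stores each reflection as a pair of vectors has relative
residual \(O(\kappa\macheps)\) and the same order of loss of orthogonality, for
\(X\) of any rank (Algorithm~\ref{alg:new} and Theorem~\ref{thm:upper}).
\item
This variant has the optimal exponent among deterministic row-wise algorithms
whose first transformation is built from the first column and a prescribed
target, and which overwrite the other columns by accurate floating-point images
(Theorem~\ref{thm:barrier}).
The lower bound holds even if that transformation is applied with correct
rounding and all later work is exact.
Such algorithms are therefore worse than Gram--Schmidt with reorthogonalization
by a factor of at least \(\kappa^{1/2}\) in worst-case residual.
\end{enumerate}

Section~\ref{sec:algorithm} describes the algorithms, and
Section~\ref{sec:upper} gives one error analysis for all of them.
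The examples are constructed in Section~\ref{sec:examples}, and the lower bound
for row-wise algorithms is proved in Section~\ref{sec:barrier}.
Some remaining questions are collected in Section~\ref{sec:conclusions}.

\section{Householder orthogonalization}
\label{sec:algorithm}

We write \(\norm x_B=(x\trans Bx)^{1/2}\) for vectors, and
\(\norm G_B=\norm{B^{1/2}GB^{-1/2}}_2\) for the induced matrix norm.
The initial basis is \(U=[u_1,\dotsc,u_k]\), and \(U_i\) consists of its first
\(i\) columns.
The same notation is used for other matrices.

\subsection{Right-looking and left-looking algorithms}
\label{subsec:shao}
By \emph{Shao's algorithms} we mean Algorithms~1 and~2 of~\cite{Shao2023},
including the reorthogonalization step recommended there.
Both use reflections \(H_j=I_n-2w_jw_j\trans B\), applied as
\(y\gets y-2w_j(w_j\trans By)\).
We describe what happens to the column \(x_i\), starting from \(y=x_i\).

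The right-looking algorithm performs
\[
y\gets H_jy,\qquad r_{j,i}\gets u_j\trans By,\qquad y\gets y-u_jr_{j,i}
\]
for \(j=1\), \(\dotsc\), \(i-1\).%
\footnote{The pseudocode in arXiv:2104.04180 omits the last two operations when
\(r_{j,j}=0\).
We always perform them, since otherwise \(X=[0,u_1]\) is factored incorrectly
in exact arithmetic.
The lower bounds in Section~\ref{sec:examples} are not affected.}
The left-looking algorithm performs
\[
y\gets H_{i-1}\dotsm H_1y,\qquad r_{1:i-1,i}\gets U_{i-1}\trans By,\qquad
y\gets y-U_{i-1}r_{1:i-1,i}.
\]
In both cases we call the resulting vector the \emph{reduced column} \(g_i\),
and set \(r_{i,i}\gets\norm{g_i}_B\).
If \(g_i=0\), then \(w_i\gets0\).
Otherwise \(v\gets g_i/r_{i,i}\), the sign of \(u_i\) is chosen so that
\(u_i\trans Bv\leq0\) (either sign in case of a tie), and
\begin{equation}
\label{eq:vector}
w\gets v-u_i,\qquad w\gets w-U_{i-1}(U_{i-1}\trans Bw),\qquad
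w_i\gets w/\norm w_B.
\end{equation}
At the end \(q_i\gets H_1\dotsm H_iu_i\).

\subsection{A biorthogonal variant}
\label{subsec:new}
Each reflection is used twice, once to reduce \(X\) and once to assemble \(Q\).
The identity \(X=QR\) needs the second use to undo the first, but it does not
need the reflection to be \(B\)-unitary.
We therefore store a reflection as \(H_i=I_n-2w_if_i\trans\) with
\(f_i\approx Bw_i\).
This matrix is an involution whenever \(f_i\trans w_i=1\), however inaccurate
\(f_i\) may be.
In the same way we replace \(BU\) by a matrix \(Z\) with \(Z\trans U=I_k\).

The result is Algorithm~\ref{alg:new}.
Step~\ref{step:symmetry} restores the symmetry
\(u_i\trans(Bg)=(Bu_i)\trans g\), which is needed for \(H_i\) to map \(u_i\) to
\(v\).
In exact arithmetic, with \(U\trans BU=I_k\), we recover the left-looking
algorithm.
The cost is \(O(nk^2)\) operations and at most \(2k\) products with \(B\), of
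which the \(k\) products in Step~\ref{step:dual} do not depend on \(X\).
Obtaining further products with \(B\) by linear combination is a device used by
Imakura and Yamamoto~\cite{IY2019} to speed up the modified Gram--Schmidt
process.

\begin{algorithm}[!tb]
\caption{Biorthogonal Householder orthogonalization}
\label{alg:new}
\begin{algorithmic}[1]
\REQUIRE \(X\), \(U\in\mathbb R^{n\times k}\) and a positive definite \(B\),
with \(U\trans BU\approx I_k\).
\ENSURE The factors \(Q\) and \(R\).
\STATE \(S\gets BU\), \quad \(Z\gets S(U\trans S)^{-1}\), using Gaussian
elimination for the inverse.
\label{step:dual}
\FOR{\(i=1\) \TO \(k\)}
  \STATE \(y\gets H_{i-1}\dotsm H_1x_i\), where \(H_j\) is applied as
    \(y\gets y-2w_j(f_j\trans y)\).
  \STATE \(r_{1:i-1,i}\gets Z_{i-1}\trans y\), \quad
    \(g_i\gets y-U_{i-1}r_{1:i-1,i}\).
  \IF{\(g_i=0\)}
    \STATE \(r_{i,i}\gets0\), \quad \(w_i\gets0\), \quad \(f_i\gets0\).
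  \ELSE
    \STATE Negate both \(u_i\) and \(z_i\) if \(z_i\trans g_i>0\).
    \STATE \(s\gets Bg_i\).
    \STATE \(s\gets s+z_i(z_i\trans g_i-u_i\trans s)\).
    \label{step:symmetry}
    \STATE \(r_{i,i}\gets(s\trans g_i)^{1/2}\), \quad \(v\gets g_i/r_{i,i}\),
      \quad \(s\gets s/r_{i,i}\).
    \label{step:scale}
    \STATE \(w_i\gets v-u_i\), \quad
      \(w_i\gets w_i-U_{i-1}(Z_{i-1}\trans w_i)\).
    \STATE \(f_i\gets s-z_i\), \quad
      \(f_i\gets f_i-Z_{i-1}(U_{i-1}\trans f_i)\), \quad
      \(f_i\gets f_i/(f_i\trans w_i)\).
  \ENDIF
\ENDFOR
\STATE \(q_i\gets H_1\dotsm H_iu_i\) for \(i=1\), \(\dotsc\), \(k\).
\end{algorithmic}
\end{algorithm}

\section{Upper bounds on the residual}
\label{sec:upper}

\subsection{Rounding models}
\label{subsec:model}
Overflow and underflow are excluded throughout the paper.
Every scalar operation, including the square root, has relative error at most
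\(\macheps\).
As in~\cite[Section~5.1]{Shao2023}, each \(B\)-inner product satisfies
\begin{equation}
\label{eq:innerprod}
\fl(x\trans By)=x\trans(B+\Delta B)y,\qquad
\norm{\Delta B}_2\leq\epsB\norm B_2,
\end{equation}
where \(\epsB\geq\macheps\) and \(\Delta B\) may change between evaluations.
For Algorithm~\ref{alg:new} we use the corresponding assumption
\(\norm{\fl(By)-By}_2\leq\epsB\norm B_2\norm y_2\).
Let
\[
\epso=\norm{U\trans BU-I_k}_2,\qquad
\delta=\kappa\epsB+\epso,\qquad
\eta=\kappa^{1/2}\macheps\leq\delta.
\]
In this section \(O(\cdot)\) hides a factor bounded by a polynomial in \(n\).
We say that \emph{\(\delta\) is small} if \(p(n)\delta\leq1\) for a suitable
fixed polynomial \(p\).
If \(B\) is stored explicitly and \(U\) comes from the Cholesky factor of its
leading \(k\times k\) block~\cite[Algorithm~3]{Shao2023}, then
\(\epsB=O(\macheps)\) and \(\delta=O(\kappa\macheps)\);
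see~\cite[Section~5]{Shao2023}.

For the analysis we pass to \emph{scaled coordinates}.
The \emph{dual} vectors, namely \(s\), \(f_i\), and the columns of \(S\) and
\(Z\), are multiplied by \(B^{-1/2}\).
All other vectors in \(\mathbb R^n\) are \emph{primal}, and are multiplied by
\(B^{1/2}\).
The product of a dual and a primal vector is unchanged, and \(B\) becomes
\(I_n\).
We write \(\norm\cdot\) for the \(2\)-norm in these coordinates.

A normwise relative error \(\macheps\) in a vector of either kind becomes a
relative error at most \(\eta\) after scaling.
Moreover, before scaling,
\(\norm z_2\norm y_2\leq\kappa^{1/2}\norm{B^{-1/2}z}_2\norm{B^{1/2}y}_2\).
The standard estimates in~\cite[Chapter~3]{Higham2002} thus give three rules in
scaled coordinates.
\begin{itemize}
\item A linear combination \(\sum_jy_jc_j\) of vectors of one kind has error
\(O(\eta)\sum_j\norm{y_j}\abs{c_j}\).
\item A product \(z\trans y\) of a dual and a primal vector has error
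\(O(\eta)\norm z\norm y\).
\item A \(B\)-inner product of \(x\) and \(y\) has error at most
\(\delta\norm x\norm y\), and a product \(By\) has error at most
\(\delta\norm y\).
\end{itemize}

\subsection{Accuracy of computed reflections}
Set \(\rho=\delta\) for Shao's algorithms and \(\rho=\eta\) for
Algorithm~\ref{alg:new}.
Lemma~\ref{lem:reflection} shows that the computed reflections are involutions
to within \(O(\rho)\), although they are orthogonal only to within
\(O(\delta)\).
The columns \(u_i\) and \(z_i\) are not used in the loop before their signs are
chosen, so we give them their final signs from the start.
By \(g_i\) we now mean the computed reduced column.

\begin{lemma}
\label{lem:reflection}
Let \(\delta\) be small.
In scaled coordinates there are \(\bar U\), \(\bar Z\in\mathbb R^{n\times k}\)
and \(\bar H_1\), \(\dotsc\), \(\bar H_k\in\mathbb R^{n\times n}\) with the
following properties.
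\begin{enumerate}
\item[\textup{(a)}]
\(\bar Z\trans\bar U=I_k\), \(\bar U=U+O(\rho)\), and
\(\bar Z=\bar U+O(\delta)\).
The computed coefficient of a vector \(y\) along \(u_j\) is
\(\bar z_j\trans y+O(\rho)\norm y\).
\item[\textup{(b)}]
\(\bar H_i^2=I_n\), and \(\bar H_i\) is within \(O(\delta)\) of an orthogonal
matrix.
For \(j<i\) we have \(\bar H_i\bar u_j=\bar u_j\) and
\(\bar z_j\trans\bar H_i=\bar z_j\trans\).
\item[\textup{(c)}]
The computed image of \(y\) under the \(i\)th reflection is
\(\bar H_iy+O(\rho)\norm y\).
\item[\textup{(d)}]
\(0\leq\hat r_{i,i}\leq2\norm{g_i}\) and
\(g_i=\bar H_i\bar u_i\hat r_{i,i}
+O\bigl(\rho\norm{g_i}+\norm{\bar Z_{i-1}\trans g_i}\bigr)\).
\end{enumerate}
\end{lemma}
\begin{proof}
In scaled coordinates \(\norm{U\trans U-I_k}=\epso\).
For Shao's algorithms let \(\bar U=\bar Z\) be the orthonormal polar factor of
\(U\).
For Algorithm~\ref{alg:new} let \(\bar U=U\) and
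\(\bar Z=S(U\trans S)^{-1}\), where \(S=U+O(\delta)\) is the computed product.
The matrix \(U\trans S=I_k+O(\delta)\) is formed with error \(O(\eta)\) and
inverted with error \(O(\macheps)\), so the computed \(Z\) is
\(\bar Z+O(\eta)\).
This proves~(a).

If \(g_i=0\), take \(\bar H_i=I_n\).
Otherwise let \(v\) be the computed normalized column.
Let \(s=v\) for Shao's algorithms, and let \(s\) be the output of
Step~\ref{step:scale} for Algorithm~\ref{alg:new}.
We claim that \(\hat r_{i,i}=(1+O(\delta))\norm{g_i}\) and
\begin{equation}
\label{eq:consistent}
s=v+O(\delta),\qquad s\trans v=1+O(\rho),\qquad
s\trans\bar u_i=\bar z_i\trans v+O(\rho),\qquad
\bar z_i\trans v\leq O(\delta).
\end{equation}
The last relation comes from the choice of sign.
For Shao's algorithms the others follow at once from the rules above.
In Algorithm~\ref{alg:new} we have \(s=g_i+O(\delta)\norm{g_i}\) before
Step~\ref{step:symmetry}.
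That step changes \(s\) by \(O(\delta)\norm{g_i}\), and achieves
\(s\trans\bar u_i=\bar z_i\trans g_i+O(\eta)\norm{g_i}\) because
\(\bar z_i\trans\bar u_i=1\).
Step~\ref{step:scale} then commits only relative errors \(O(\eta)\), and the
claim follows.

Define
\[
P_i=I_n-\bar U_{i-1}\bar Z_{i-1}\trans,\qquad a=P_i(v-\bar u_i),\qquad
f=P_i\trans(s-\bar z_i),\qquad \bar H_i=I_n-\frac{2af\trans}{f\trans a}.
\]
Here \(P_i^2=P_i\), \(P_i\trans=P_i+O(\delta)\), \(\norm a=O(1)\), and
\(f=a+O(\delta)\).
Since \(\bar z_i\trans a=\bar z_i\trans v-1\leq-1+O(\delta)\), we have
\(\norm a\geq1-O(\delta)\) and \(f\trans a\geq1/2\).
Together with \(f\trans\bar u_j=\bar z_j\trans a=0\) for \(j<i\), this
proves~(b).
Shao's algorithms store \(w_i=a/\norm a+O(\delta)\).
Algorithm~\ref{alg:new} stores \(w_i=a+O(\eta)\) and
\(f_i=f/(f\trans a)+O(\eta)\), and applies the reflection without using \(B\).
This proves~(c).

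Finally let \(\xi=\norm{\bar Z_{i-1}\trans v}\), which need not be small.
We have \(P_iv=v+O(\xi)\) and \(P_i\bar u_i=\bar u_i\).
By~\eqref{eq:consistent},
\[
f\trans(a+2\bar u_i)=(s-\bar z_i)\trans P_i(v+\bar u_i)
=(s\trans v-1)+(s\trans\bar u_i-\bar z_i\trans v)+O(\xi)=O(\rho+\xi).
\]
Hence \(\bar H_i\bar u_i=\bar u_i+a+O(\rho+\xi)=v+O(\rho+\xi)\).
Multiplying by \(\hat r_{i,i}\) and using
\(v\hat r_{i,i}=g_i+O(\eta)\norm{g_i}\) gives~(d).
\end{proof}

\subsection{Residual of the computed factorization}
The next result makes no assumption on the rank of \(X\).
It is stated in the original coordinates, and \(\hat r_i\) is the \(i\)th
column of \(\hat R\).

\begin{theorem}
\label{thm:upper}
Assume the models of Section~\ref{subsec:model}, and let \(\delta\) be small.
Let \(\rho=\kappa\epsB+\epso\) for Shao's algorithms and
\(\rho=\kappa^{1/2}\macheps\) for Algorithm~\ref{alg:new}.
Then \(\norm{\hat Q\trans B\hat Q-I_k}_2=O(\delta)\), and
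\[
\norm{x_i-\hat Q\hat r_i}_B=O(\rho)\norm{x_i}_B\quad(1\leq i\leq k),\qquad
\norm{X-\hat Q\hat R}_2=O(\kappa^{1/2}\rho)\norm X_2.
\]
\end{theorem}
\begin{proof}
We work in scaled coordinates.
Fix \(i\), and let \(y=\bar H_{i-1}\dotsm\bar H_1x_i\) and
\(\Pi_j=I_n-\bar u_j\bar z_j\trans\).
By Lemma~\ref{lem:reflection}(a) and~(c), the reduced column is obtained by
applying to \(x_i\) the factors of
\[
\Pi_{i-1}\bar H_{i-1}\dotsm\Pi_1\bar H_1\quad\text{(right-looking)}
\qquad\text{or}\qquad
P_i\bar H_{i-1}\dotsm\bar H_1\quad\text{(otherwise)},
\]
each with an error \(O(\rho)\) relative to the norm of its input.
By Lemma~\ref{lem:reflection}(b), \(\Pi_j\) commutes with \(\bar H_l\) for
\(l>j\).
Any product of consecutive factors can therefore be rearranged into a projector
\(I_n-\sum_{j\in J}\bar u_j\bar z_j\trans\) times a product of at most \(k\)
matrices \(\bar H_l\).
Its norm is thus \(1+O(\delta)\leq2\).
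By induction on the number of factors, every computed intermediate vector is
within \(O(\rho)\norm{x_i}\) of the exact one.
Using also \(\bar z_j\trans\Pi_l=\bar z_j\trans\) for \(l<j\) and
\(\bar z_j\trans\bar H_l=\bar z_j\trans\) for \(l>j\), we obtain in all cases
\[
\hat r_{1:i-1,i}=\bar Z_{i-1}\trans y+O(\rho)\norm{x_i},\qquad
g_i=P_iy+O(\rho)\norm{x_i}.
\]
In particular \(\bar Z_{i-1}\trans g_i=O(\rho)\norm{x_i}\).
Lemma~\ref{lem:reflection}(d) and~(b) now give
\begin{align*}
y&=\bar U_{i-1}\hat r_{1:i-1,i}+\bar H_i\bar u_i\hat r_{i,i}
+O(\rho)\norm{x_i}\\
&=\bar H_i\dotsm\bar H_k\bar U\hat r_i+O(\rho)\norm{x_i}.
\end{align*}
Let \(\bar Q=\bar H_1\dotsm\bar H_k\bar U\).
As the \(\bar H_j\) are involutions,
\(x_i=\bar Q\hat r_i+O(\rho)\norm{x_i}\).
Lemma~\ref{lem:reflection}(a)--(c) also yields \(\hat Q=\bar Q+O(\rho)\) and
\(\bar Q\trans\bar Q=I_k+O(\delta)\).
Since \(\norm{\hat r_i}=O(1)\norm{x_i}\), the first two bounds follow.
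Returning from the \(B\)-norm to the original \(2\)-norm costs a factor
\(\kappa^{1/2}\).
\end{proof}

For \(\delta=O(\kappa\macheps)\) the relative residuals are
\(O(\kappa^{3/2}\macheps)\) and \(O(\kappa\macheps)\), respectively.
The bound for Algorithm~\ref{alg:new} involves neither \(\epsB\) nor \(\epso\).
As long as \(\delta\) is small, inexact products with \(B\) and an inexact
initial basis affect only its orthogonality bound.

\section{Examples with large residuals}
\label{sec:examples}

The last step of the proof above looks wasteful, but it is not.
If \(w\) is not exactly normalized, then \(H=I_n-2ww\trans B\) satisfies
\begin{equation}
\label{eq:square}
H^2-I_n=4(w\trans Bw-1)ww\trans B.
\end{equation}
The scalar factor can be of order \(\kappa\macheps\).
At the same time \(\norm{ww\trans B}_2\) is of order \(\kappa^{1/2}\) if
\(B^{1/2}w\) has substantial components at both ends of the spectrum of \(B\).
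The tests in~\cite[Section~6.3]{Shao2023} take \(X\) from one end at a time.
We combine the two ends, as Lowery and Langou~\cite[Section~7]{LL2014} did when
testing other algorithms.

\subsection{An arbitrary inner product and initial basis}
We first show that, within the model~\eqref{eq:innerprod}, neither a better
initial basis nor a favorable eigenvalue distribution removes the effect.

\begin{theorem}
\label{thm:every}
Let \(n\geq k\geq2\), let \(B\) be any positive definite matrix with
\(\kappa\epsB\leq1\), and let \(U\trans BU=I_k\).
There is an \(X\) with \(\kappa_2(X)\leq1+\sqrt2\) for which each of Shao's
algorithms has an execution with
\[
\norm{X-\hat Q\hat R}_2\geq\frac1{21}\kappa^{3/2}\epsB\norm X_2.
\]
In this execution one inner product has an error allowed
by~\eqref{eq:innerprod}, and all other operations are exact.
\end{theorem}
\begin{proof}
By scaling we may assume \(\norm B_2=1\).
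Let \(p_1\), \(\dotsc\), \(p_n\) be orthonormal eigenvectors of \(B\), ordered
by decreasing eigenvalues, with signs such that \(p_1\trans u_1\leq0\) and
\(p_n\trans u_1\leq0\).
Take
\[
v=\frac{p_1+\kappa^{1/2}p_n}{\sqrt2},\qquad
X=\bigl[v/\norm v_2,\ p_1,\ \dotsc,\ p_{k-1}\bigr].
\]
The only nonzero off-diagonal entries of \(X\trans X\) equal
\(x_1\trans x_2=(1+\kappa)^{-1/2}\leq2^{-1/2}\).
Hence \(\kappa_2(X)\leq1+\sqrt2\) and \(\norm X_2<21/16\).

We have \(\norm v_B=1\) and \(u_1\trans Bv\leq0\).
Equality occurs only if \(p_1\trans u_1=p_n\trans u_1=0\), in which case the
sign of \(u_1\) is immaterial.
Since \(\norm{v-u_1}_B\leq2\), the vector \(w=(v-u_1)/\norm{v-u_1}_B\)
satisfies
\[
w\trans Bx_2=p_1\trans w\geq8^{-1/2},\qquad
\norm w_2\geq p_n\trans w\geq(\kappa/8)^{1/2}.
\]
Let \(\theta=\kappa\epsB/8\), and evaluate \(\norm{v-u_1}_B^2\) with
\(\Delta B=-\theta I_n/\norm w_2^2\), whose norm is at most \(\epsB\).
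Then \(w_1=w/(1-\theta)^{1/2}\).
As everything else is exact, \(H_1x_2=u_1\hat r_{1,2}+H_2u_2\hat r_{2,2}\), and
so \(\hat Q\hat r_2=H_1^2x_2\).
By~\eqref{eq:square},
\[
\norm{\hat Q\hat r_2-x_2}_2
=\frac{4\theta}{(1-\theta)^2}\norm w_2\,\abs{w\trans Bx_2}
\geq\frac{\kappa^{3/2}\epsB}{16}.
\qedhere
\]
\end{proof}

\subsection{A floating-point example}
Theorem~\ref{thm:every} lets us choose the rounding error.
We now show that a real machine commits such errors.
Consider binary arithmetic with \(t\) significant bits and rounding to nearest,
so that \(\macheps=2^{-t}\).
Each inner product is evaluated as \(x\trans(By)\) or as \((x\trans B)y\), with
any order of summation and without fused multiply--add.
These choices may vary from one inner product to the next.

Let \(\sigma<1\) be a power of two, \(h=\macheps/\sigma^2\), and
\(d\in\{1,\sigma\}\).
Define
\begin{equation}
\label{eq:example}
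B=\bmat{d^2&&&&\\&d^2&&&\\&&1+\sigma^2&1&\\&&1&1&\\&&&&1},\qquad
X=\bmat{0&0\\0&0\\1&0\\\chi&1\\0&4},
\end{equation}
where \(\chi\) is a floating-point number nearest to \(\sigma(\sqrt3-2h)-1\).
Then \(\kappa=4\sigma^{-2}(1+O(\sigma^2))\).
The initial basis produced by~\cite[Algorithm~3]{Shao2023} is
\(U=[e_1,e_2]/d\), and it is exact.

\begin{theorem}
\label{thm:example}
There are absolute constants \(c_0\), \(c_1\), \(c_2>0\) such that the
following holds whenever \(\sigma\leq c_0\) and \(h\leq c_0\).
The input~\eqref{eq:example} has \(\kappa_2(X)<3\), and in the arithmetic just
described each of Shao's algorithms returns factors with
\begin{equation}
\label{eq:example-bound}
\norm{\hat Q\trans B\hat Q-I_2}_2\leq c_1\kappa\macheps,\qquad
\frac{\norm{X-\hat Q\hat R}_2}{\norm X_2}
\geq\frac{\kappa^{3/2}\macheps}{3000}.
\end{equation}
If \(d=\sigma\), then moreover
\begin{equation}
\label{eq:subspace}
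\min_{T\in\mathbb R^{2\times2}}\frac{\norm{X-\hat QT}_2}{\norm X_2}
\geq c_2\min\{1,\kappa^{3/2}\macheps\}.
\end{equation}
\end{theorem}

The proof follows the computation step by step, and is given in the Appendix.
For \(d=1\) the initial basis is orthonormal in the standard inner product as
well, so the residual cannot be blamed on \(U\).
For \(d=\sigma\) the range of \(\hat Q\) is itself inaccurate, and recomputing
\(\hat R\) does not help.
To give a sense of scale, \(\macheps=2^{-53}\) and \(\sigma=2^{-20}\) yield
\(\kappa\macheps\approx5\times10^{-4}\) and
\(\kappa^{3/2}\macheps/3000\approx1/3\).
These values only illustrate the formula, as we have not evaluated \(c_0\).

The example extends to any \(n\geq5\) by appending an identity block to \(B\)
and zero rows to \(X\).
It also applies to the two-stage method~\cite[Algorithm~3]{HS2026}.
Use the matrix \(\diag(1,B)\), put a zero row on top of \(X\), and
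orthogonalize against \(e_1\).
The first stage then changes nothing, and the second is one of Shao's
algorithms.

\section{A lower bound for row-wise algorithms}
\label{sec:barrier}

It remains to ask whether other transformations, or more accurate inner
products, can improve on Algorithm~\ref{alg:new}.
Fix \(B\), a nonzero vector \(u_1\), and \(\gamma\geq1\).
We again use binary floating-point numbers with \(\macheps=2^{-t}\).
We call a deterministic algorithm \emph{row-wise with target \(u_1\) and
accuracy \(\gamma\)} if it has the following form.
\begin{enumerate}
\item
From \(x_1\) it determines a matrix \(G\) with \(\norm{G-G_0}_B\leq1/5\) for
some \(B\)-unitary \(G_0\) satisfying \(G_0x_1\in\Span\{u_1\}\).
\item
It replaces each \(x_j\), \(j\geq2\), by a floating-point vector \(\hat y_j\)
with
\begin{equation}
\label{eq:accuracy}
\norm{\hat y_j-Gx_j}_2\leq\gamma\kappa^{1/2}\macheps\norm{x_j}_2.
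\end{equation}
\item
It returns \(\hat Q\) and \(\hat R\) as arbitrary functions of \(x_1\),
\(\hat y_2\), \(\dotsc\), \(\hat y_k\).
\end{enumerate}
The algorithm may know \(B\) and \(u_1\) exactly, and \(G\) need not be a
reflection.
We call it \emph{correctly rounded} if \(\hat y_j\) is \(Gx_j\) rounded
entrywise to nearest.
In that case~\eqref{eq:accuracy} holds with \(\gamma=6/5\), because
\(\norm G_2\leq6\kappa^{1/2}/5\).

Algorithm~\ref{alg:new} belongs to this class when \(\delta\) is small.
Indeed, by the proof of Lemma~\ref{lem:reflection}, the matrix
\(G=I_n-2w_1f_1\trans\) is within \(O(\delta)\), in the \(B\)-norm, of the
exact reflection exchanging \(x_1/\norm{x_1}_B\) and \(u_1/\norm{u_1}_B\)
(or \(G=I_n\) if \(x_1=0\)).
Also \(\norm{w_1}_2\norm{f_1}_2=O(\kappa^{1/2})\), so \(\gamma\) is bounded by
a polynomial in \(n\).

Bornemann~\cite{Bornemann2007} relates backward stability to how accurately an
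input can be reconstructed from an intermediate result.
We turn this idea into a lower bound by finding two distant inputs with
\emph{identical} intermediate results.
Let \(\ones\) be the vector of all ones.

\begin{theorem}
\label{thm:barrier}
Let \(n\geq k\geq2\) and \(B=I_n-(1-\kappa^{-1})\ones\ones\trans/n\).
Consider a row-wise algorithm with any target and with accuracy \(\gamma\).
Let \(M=160n\) if it is correctly rounded, and
\(M=\lceil75\gamma n^{1/2}\rceil^n\) otherwise.
If
\[
\max\{4\cdot10^4\gamma^2n^3,\ 2000n^{3/2}M\}\leq\kappa\leq\macheps^{-1},
\]
then there is a nonzero floating-point matrix \(X\in\mathbb R^{n\times k}\) for
which
\[
\frac{\norm{X-\hat Q\hat R}_2}{\norm X_2}
\geq\frac{\kappa\macheps}{2400n^{3/2}M}.
\]
\end{theorem}
\begin{proof}
Let \(K=\kappa^{1/2}\), \(b=\ones/\sqrt n\), and \(P=I_n-bb\trans\), so that
\(B^{1/2}=P+K^{-1}bb\trans\).
Write \(\tilde G=B^{1/2}GB^{-1/2}\), define the orthogonal matrix
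\(\tilde G_0\) likewise, and let \(\tilde u=B^{1/2}u_1/\norm{u_1}_B\).
From \(\norm{\tilde G-\tilde G_0}_2\leq1/5\) and \(PG=P\tilde GB^{1/2}\) we get
\begin{equation}
\label{eq:G}
\norm G_2\leq\tfrac65K,\qquad\norm{G^{-1}}_2\leq\tfrac54K,\qquad
\norm{PG}_2\leq\tfrac65.
\end{equation}

\emph{The first column.}
If \(\abs{b\trans\tilde u}\leq2^{-1/2}\), let \(x_1\) be \(\ones\) scaled by a
power of two so that \(\norm{x_1}_2\leq1\).
Then \(\tilde G_0b=\pm\tilde u\), and
\(\abs{b\trans\tilde G_0\trans b}\leq2^{-1/2}\).
Otherwise let \(x_1=e_1-e_2\).
Then \(x_1/\sqrt2\) is a unit vector perpendicular to \(b\) that
\(\tilde G_0\) maps to \(\pm\tilde u\).
In both cases \(\norm{P\tilde G_0\trans b}_2\geq2^{-1/2}\).
The matrix \(G\) is now fixed, and \(z=\tilde G\trans b\) satisfies
\(\alpha=\norm{Pz}_2\geq1/2\).

\emph{An expanded and a contracted direction.}
Define
\[
a=\frac{Pz}{\alpha},\qquad c=b-\frac{z\trans b}{K\alpha}\,a.
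\]
Then \(\norm a_2=1\leq\norm c_2\leq2\).
Since \(b\trans G=Kz\trans B^{1/2}\), we have \(b\trans Ga=K\alpha\) and
\(b\trans Gc=0\).
Also \(\norm{B^{1/2}c}_2=\norm z_2/(K\alpha)\leq12/(5K)\).
Therefore
\begin{equation}
\label{eq:directions}
(Ga)_j\geq\frac K{2\sqrt n}-\frac65\quad(1\leq j\leq n),\qquad
\norm{Gc}_2=\norm{P\tilde GB^{1/2}c}_2\leq\frac3K.
\end{equation}

\emph{A family of second columns.}
Let \(\ell\) be the power of two with
\[
\frac{K\macheps}{8\sqrt n}<\ell\leq\frac{K\macheps}{4\sqrt n}.
\]
Above \(K/(4\sqrt n)\), all floating-point numbers and all midpoints between
consecutive ones are integer multiples of \(\ell\).
Choose \(y^*\in\mathbb R^n\) with
\[
\norm{y^*-Ga}_\infty\leq\ell,\qquad y^*_j\equiv j\ell/n\pmod\ell.
\]
By~\eqref{eq:G}, \(x^*=G^{-1}y^*\) satisfies
\(\norm{x^*-a}_2\leq5\kappa\macheps/16\leq5/16\).
Let \(\Theta=K\ell/(30n)\), so that
\(\kappa\macheps/(240n^{3/2})<\Theta\leq1/120\).
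For \(0\leq\theta\leq\Theta\), round \(x^*+\theta c\) to a nearest
floating-point vector
\[
x(\theta)=x^*+\theta c+e(\theta).
\]
Then \(\norm{e(\theta)}_2\leq2\macheps\) and \(\norm{x(\theta)}_2\leq2\).
The input \(X(\theta)=[x_1,x(\theta),0,\dotsc,0]\) has norm at most \(5/2\).
By~\eqref{eq:accuracy} its zero columns stay zero.
The output thus depends on \(\theta\) only through \(\hat y_2\).

\emph{Counting the values of \(\hat y_2\).}
Split \(Ge(\theta)\) along \(b\) and its orthogonal complement.
Using~\eqref{eq:G}, \eqref{eq:directions}, and \(K\geq200n^{3/2}\), we obtain
\begin{equation}
\label{eq:tube}
Gx(\theta)=y^*+\tau\ones+\phi,\qquad
\abs\tau\leq\frac{12K\macheps}{5\sqrt n}\leq20\ell,\qquad
\norm\phi_2\leq\frac{3\Theta}K+\frac{12\macheps}5\leq\frac\ell{5n}.
\end{equation}
By~\eqref{eq:accuracy},
\(\norm{\hat y_2-y^*}_\infty\leq21\ell+2\gamma K\macheps
\leq37\gamma\sqrt n\,\ell\).
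Hence the entries of \(\hat y_2\) and \(Gx(\theta)\) differ from those of
\(Ga\) by at most \(38\gamma\sqrt n\,\ell\leq10\gamma/K\leq1\).
By~\eqref{eq:directions} they all exceed \(K/(4\sqrt n)\).
Each entry of \(\hat y_2\) is therefore one of at most \(75\gamma\sqrt n\)
multiples of \(\ell\).
This gives at most \(M\) values of \(\hat y_2\) in the general case.

For a correctly rounded algorithm, divide the range of \(\tau\) into \(80n\)
intervals of length \(\ell/(2n)\).
While \(\tau\) stays in one of them, \eqref{eq:tube} confines the \(j\)th entry
of \(Gx(\theta)\) to \(y^*_j+J\), where \(J\) is an interval of length
\(9\ell/(10n)\) that does not depend on \(j\).
These \(n\) sets are disjoint modulo \(\ell\).
At most one of them contains a multiple of \(\ell\), and it contains only one.
So \(\hat y_2\) takes at most two values per interval, and at most \(M=160n\)
values altogether.

\emph{A collision.}
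Among the \(M+1\) parameters \(0\), \(\Theta/M\), \(\dotsc\), \(\Theta\) there
are two, \(\theta\) and \(\theta'\), with the same \(\hat y_2\) and hence the
same \(\hat Q\hat R\).
Since \(\Theta/M\geq8\macheps\),
\[
\norm{X(\theta)-X(\theta')}_2\geq\frac\Theta M-4\macheps\geq\frac\Theta{2M}.
\]
For one of these two inputs the residual is at least \(\Theta/(4M)\), and the
relative residual is at least \(\Theta/(10M)\).
\end{proof}

When \(n\) and \(\kappa\) are powers of two with \(n\kappa\macheps\leq1\), the
matrix \(B\) in Theorem~\ref{thm:barrier} has floating-point entries.
For fixed \(n\geq k\geq2\), large \(\kappa\), and small \(\kappa\macheps\),
Theorems~\ref{thm:upper} and~\ref{thm:barrier} together show that
Algorithm~\ref{alg:new} has the optimal worst-case order \(\kappa\macheps\) in
this class.
For correctly rounded algorithms the lower bound is a constant times
\(n^{-5/2}\kappa\macheps\).

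Gram--Schmidt processes lie outside the class.
They update \(x_2\) by a projection, and keep the coefficient \(r_{1,2}\) in
addition to the updated column.

\section{Concluding remarks}
\label{sec:conclusions}
For real matrices with \(\kappa\macheps\) small, the worst-case relative
residual of Shao's algorithms has order \(\kappa^{3/2}\macheps\).
The linear growth suggested in~\cite{Shao2023} is thus false in the \(2\)-norm,
although it is a valid columnwise bound in the \(B\)-norm.
Algorithm~\ref{alg:new} gains a factor \(\kappa^{1/2}\) in both bounds, and no
row-wise algorithm in the sense of Section~\ref{sec:barrier} has a better
exponent in the \(2\)-norm.

These are worst-case statements, and they are compatible with the small
residuals reported in~\cite{Shao2023} for random inputs.
We have not optimized the dependence on the dimensions, and we report no
numerical experiments.
Theorem~\ref{thm:barrier} does not cover methods that pivot columns, choose the
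initial basis after seeing \(X\), or return to \(X\) for refinement.
Whether one of these changes gives a Householder method with relative residual
\(O(\kappa^{1/2}\macheps)\) at comparable cost is not settled here.

\section*{Appendix---Proof of Theorem~\ref{thm:example}}
In this appendix \(O(\cdot)\) hides absolute constants, and vector errors are
measured in the \(B\)-norm.
Let \(\omega=h(\sigma+h)\), and let \(\doteq\) denote equality up to
\(O(\omega)\).
With \(x(j)\) denoting the \(j\)th entry of \(x\), we have \(B=L\trans L\),
where
\[
Lx=\bigl[d\,x(1),\ d\,x(2),\ \sigma x(3),\ x(3)+x(4),\ x(5)\bigr]\trans.
\]
Errors in a vector of the form \(Lx\) are accordingly measured in the
\(2\)-norm.
Write \(\beta(x)=\sigma x(3)\).
As in Section~\ref{subsec:model}, vector additions and scalings have errors
\(O(\kappa^{1/2}\macheps)=O(\sigma h)\) relative to their operands, and these
are absorbed by \(\doteq\).

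The columns of \(X\) and \(U\) have disjoint supports.
This is the configuration in which Householder triangularization reproduces the
modified Gram--Schmidt process~\cite{BP1992}, and it makes several steps exact.
The next lemma isolates the only rounding error that matters.
For a floating-point vector \(y\) with \(\beta=\beta(y)\neq0\), define
\[
\varphi(y)=\frac{\fl\bigl((1+\sigma^2)\beta\bigr)-(1+\sigma^2)\beta}
{\sigma^2\beta},
\]
and let \(\varphi(y)=0\) if \(\beta=0\).

\begin{lemma}
\label{lem:phi}
For floating-point vectors \(x\) and \(y\),
\[
\fl(x\trans By)=x\trans By+\beta(x)\beta(y)\varphi
+O(\sigma h)\norm x_B\norm y_B,
\]
where \(\varphi=\varphi(y)\) if \(By\) is formed first, and
\(\varphi=\varphi(x)\) otherwise.
If \(2^j\leq(1+\sigma^2)\abs{\beta(y)}<2^{j+1}\), then
\begin{equation}
\label{eq:phi}
\abs{\varphi(y)}\leq\frac{2^jh}{\abs{\beta(y)}}\leq(1+\sigma^2)h.
\end{equation}
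\end{lemma}
\begin{proof}
By symmetry assume that \(By\) is formed first.
Its only inexact multiplication is \((1+\sigma^2)y(3)\), and each entry has at
most two nonzero terms.
Rounding commutes with scaling by \(\sigma\).
Hence \(\fl(By)\) equals \(By+\sigma\beta(y)\varphi(y)e_3\) up to entrywise
relative errors at most \(\macheps\).
A number in \([2^j,2^{j+1})\) is rounded with error at most \(2^j\macheps\),
which gives~\eqref{eq:phi}.
Thus \(\norm{\fl(By)}_2=O(\norm y_B)\), and the remaining errors contribute
\(O(\macheps)\norm x_2\norm y_B=O(\macheps/\sigma)\norm x_B\norm y_B\).
\end{proof}

For \(k=2\) the right-looking and left-looking algorithms perform the same
operations.
Both choices of sign are ties, and the argument below holds for either sign of
\(u_1\) and \(u_2\).

\emph{The first reflection.}
We have \(\varphi(x_1)=0\) and
\(Lx_1=\sigma[0,0,1,\sqrt3-2h+O(\sigma h),0]\trans\).
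The computed normalized column \(v\) therefore satisfies
\[
\norm v_B\doteq1,\qquad\beta(v)\doteq\frac12+\frac{\sqrt3}4h,\qquad
Lv=\Bigl[0,0,\frac12,\frac{\sqrt3}2,0\Bigr]\trans+O(h).
\]
Write \(\beta(v)=1/2+\vartheta h\), where
\(\vartheta=\sqrt3/4+O(\sigma+h)\) lies in \((0,1/2)\) for small \(c_0\).
Then
\[
(1+\sigma^2)\beta(v)=\bigl(\beta(v)+\sigma^2/2\bigr)+\vartheta\macheps.
\]
The floating-point numbers in \([1/2,1)\) are the multiples of \(\macheps\),
and \(\beta(v)+\sigma^2/2\) is one of them.
So the rounding error is exactly \(-\vartheta\macheps\), and
\begin{equation}
\label{eq:phi1}
\varphi_1:=\varphi(v-u_1)=-\frac{\vartheta h}{\beta(v)}
\doteq-\frac{\sqrt3}2h.
\end{equation}
By Lemma~\ref{lem:phi} the computed value of \(\norm{v-u_1}_B^2\) is
\(2+\varphi_1/4+O(\omega)\).
The stored vector \(w=w_1\) thus satisfies
\begin{equation}
\label{eq:w}
w\trans Bw\doteq1-\frac{\varphi_1}8,\qquad w=\frac{v-u_1}{\sqrt2}+O(h),\qquad
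w\trans Bx_2=\frac{\sqrt3}{2\sqrt2}+O(h).
\end{equation}
Let \(H=I_5-2ww\trans B\), formed exactly.
Since \(\beta(u_1)=\beta(x_2)=0\), we have \(\hat q_1\doteq Hu_1\), and the
computed image of \(x_2\) is \(y\doteq Hx_2\).

\emph{The second reflection.}
The coefficient \(\hat r_{1,2}=u_1\trans By\) and the reduced column
\(g=y-u_1\hat r_{1,2}\) are computed exactly.
The first two entries of \(g\) vanish, and
\[
Lg=\Bigl[0,0,-\frac{\sqrt3}4,\frac14,4\Bigr]\trans+O(h),\qquad
\hat r_{2,2}^2=\frac{65}4+O(h).
\]
In particular \(w\trans Bg=O(h)\), so \(Hg=g+O(h)\).
Also \(Hu_2=u_2\).
Let \(v'\) be the computed value of \(g/\hat r_{2,2}\).
Then \(\beta(v')^2=3/260+O(h)\), and the reorthogonalization
in~\eqref{eq:vector} leaves \(v'-u_2\) unchanged.
Applying Lemma~\ref{lem:phi} to both normalizations shows that the computed
value of \(\norm{v'-u_2}_B^2\) is
\[
\nu\doteq2+\beta(v')^2\bigl(\varphi(v')-\varphi(g)\bigr).
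\]
Let \(\zeta=2/\nu-1\).
As \(\beta(u_2)=0\), the computed value \(p\) of \(H_2u_2\) satisfies
\begin{equation}
\label{eq:p}
p\doteq u_2+\frac2\nu(v'-u_2)=v'+\zeta(v'-u_2),\qquad
\abs\zeta\leq\frac3{260}h+O(\omega),
\end{equation}
where the bound on \(\zeta\) follows from~\eqref{eq:phi}.

\emph{The second column of \(\hat Q\).}
By Lemma~\ref{lem:phi},
\[
\hat q_2\doteq Hp-2w\beta(w)\beta(p)\varphi_2,\qquad
\varphi_2\in\{\varphi(w),\varphi(p)\}.
\]
We have \(\beta(w)=8^{-1/2}+O(h)\) and \(\abs{\beta(p)}=(3/260)^{1/2}+O(h)\).
Thus~\eqref{eq:phi} applies with \(2^j=1/4\) and \(2^j=1/16\), respectively.
The ratios \(2^j/\abs\beta\) are \(2^{-1/2}+O(h)\) and \(0.58\ldots+O(h)\), so
in both cases
\begin{equation}
\label{eq:phi2}
\abs{\varphi_2}\leq\frac h{\sqrt2}+O(\omega).
\end{equation}
We also have \(\hat Q=[v,v']+O(h)\) and \(v\trans Bv'=O(h)\).
This proves the orthogonality bound in~\eqref{eq:example-bound}.

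\emph{The residual.}
Let \(e=\hat Q\hat r_2-x_2\).
By~\eqref{eq:p},
\(u_1\hat r_{1,2}+p\hat r_{2,2}\doteq Hx_2+\zeta(g-u_2\hat r_{2,2})\).
Using~\eqref{eq:square} and~\eqref{eq:w}, we find
\begin{align*}
e&\doteq(H^2-I_5)x_2-2w\beta(w)\beta(g)\varphi_2+\zeta(g-u_2\hat r_{2,2})\\
&\doteq\mu(v-u_1)+\zeta(g-u_2\hat r_{2,2}),
\qquad\text{where}\quad\mu=\frac{\sqrt3}8(\varphi_2-\varphi_1).
\end{align*}
The two errors in \(\mu\) cannot cancel, because~\eqref{eq:phi1}
and~\eqref{eq:phi2} imply
\[
\mu\geq\frac{\sqrt3}8\Bigl(\frac{\sqrt3}2-\frac1{\sqrt2}\Bigr)h-O(\omega)
\geq0.0344h-O(\omega).
\]
Consequently, for small \(c_0\),
\[
\beta(e)\doteq\frac\mu2-\frac{\sqrt3}4\zeta
\geq(0.0172-0.005)h-O(\omega),
\qquad
\norm e_2\geq\frac{\beta(e)}\sigma\geq0.012\,\frac{\macheps}{\sigma^3}.
\]
Now \(\kappa^{3/2}=8\sigma^{-3}(1+O(\sigma^2))\), and the eigenvalues of
\(X\trans X\) are \((19\pm\sqrt{229})/2+O(\sigma)\).
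Hence \(\kappa_2(X)<3\) and \(\norm X_2<4.2\).
Since \(0.012/(8\cdot4.2)>1/3000\), the residual bound
in~\eqref{eq:example-bound} follows.

\emph{The range of \(\hat Q\).}
Let \(d=\sigma\), take any \(r\in\mathbb R^2\), and set
\(\lambda=\norm{\hat Qr-x_2}_2\).
The columns of \(L\hat Q\) are orthonormal up to \(O(h)\), while
\(\norm{Le}_2=O(h)\) and \(\norm L_2\leq2\).
Therefore \(\norm{r-\hat r_2}_2=O(\lambda+h)\).
The first row of \(L\hat Q\) is \(O(h)\), and the first entry of \(Le\) is
\(\pm\mu+O(\omega)\).
Considering the first entry of \(L(\hat Qr-x_2)=Le+L\hat Q(r-\hat r_2)\), we
get
\[
\sigma\lambda\geq\bigl(0.0344-O(\lambda+\sigma+h)\bigr)h.
\]
So either \(\lambda\) exceeds an absolute constant, or
\(\lambda\geq0.03\macheps/\sigma^3\).
This proves~\eqref{eq:subspace}.
\qed

\end{document}
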